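# Incremental PCA with a Bound on Every Column: A Sharp Threshold and the Price of Few Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incremental PCA (IPCA) algorithm reads the columns of an $m$-by-$n$ matrix and returns a subspace of dimension $k$. We compare the largest distance of a column from this subspace with the smallest such distance $d$ attainable in dimension $\bar k\le k$. We show that the Frequent Directions ratio $\varrho=(k+1)/(k+1-\bar k)$ is a sharp threshold for this metric. A deterministic algorithm that stores $O(mk)$ real numbers bounds every squared distance by $(1+\epsilon)\varrho d^2$ after $\log^*n+O(1/\epsilon)$ passes. Removing an $\epsilon$ fraction of the excess $\varrho-1$ forces the product of passes and memory bits to be $\exp(\Omega(\epsilon^2\min(\bar k,k+1-\bar k)))/\mathrm{poly}(k/\epsilon)$ on exponentially long streams, even with randomization.

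We also determine what fewer passes can achieve. Suppose that the columns have norm at most $\kappa$ and are known to lie within distance 1 of some $\bar k$-dimensional subspace. If $k\ge2\bar k\ge400$, $m\ge34k$, and the memory is between a fixed polynomial in $m$ and $2^{k/\log^2\kappa}$ bits, then the optimal squared error in $p$ passes is $\Theta(1+\bar k\log^{(p)}\kappa/k)$, where $\log^{(p)}$ is the iterated logarithm. A randomized variant of our single-pass algorithm tolerates outliers.

**Keywords:** Principal Components Analysis, Streaming Algorithms, Frequent Directions, Kolmogorov Width

## 1 Introduction

IPCA algorithms compress a matrix $A\in\mathbb R^{m\times n}$ whose columns $a_1,\dots,a_n$ arrive one by one. Halpern and Toledo [14] study them in a model that describes individual columns. Apart from a few outliers, each column is a vector from an unknown $\bar k$-dimensional subspace plus a small noise vector. The algorithm may keep $k\ge\bar k$ vectors. They show that a wide range of algorithms can miss the subspace completely, and they propose heuristic remedies.

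A model of individual columns calls for a guarantee on individual columns: each one should be reconstructed to about the noise level. Such a guarantee is needed whenever the subspace stands in for every data vector, as in compression and in reduced-basis methods. Brand's threshold filter [6] and the growing basis of Chandrasekaran et al. [9] both work with an error tolerance, but the a-priori bounds on $k$ for the latter are very large [14]. This paper determines how large $k$ must be, and how the answer depends on the number of passes.

Throughout, $1\le\bar k\le k<m$ and $h=k+1-\bar k$. For a subspace $U$ we write
$$E(A,U)=\max_t\operatorname{dist}(a_t,U),\qquad d_{\bar k}(A)=\min_{\dim V=\bar k}E(A,V).$$
The second quantity is the Kolmogorov width of the columns. We let $\mathcal A(\bar k,\kappa)$ be the class of matrices with $d_{\bar k}(A)\le1$ whose columns have norm at most $\kappa$, so $\kappa$ is a signal-to-noise ratio. The symbol $\log$ denotes the base-2 logarithm. We set $\log^{(0)}x=x$ and $\log^{(p+1)}x=\max(1,\log\log^{(p)}x)$, and $\log^*x$ is the least $p$ with $\log^{(p)}x=1$.

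Section 2 extends the filter-and-reweighter framework of [14] to several passes. Section 3 reviews earlier bounds and proves the impossibility results. Section 4 presents the algorithms, and Section 5 treats their cost in operations and in bits. Our contributions are the following.

1. A deterministic algorithm that stores $O(mk)$ reals, and knows neither $\bar k$ nor the noise level, attains $E^2\le(1+\epsilon)(1+\bar k/h)d_{\bar k}^2$ in $\log^*n+O(1/\epsilon)$ passes (Theorem 3).
2. The coefficient of $\bar k/h$ cannot be lowered to $1-\epsilon$ unless the product of passes and memory is exponential in $\epsilon^2\min(\bar k,h)$, up to a factor polynomial in $k/\epsilon$ (Theorem 1).
3. On $\mathcal A(\bar k,\kappa)$, the optimal squared error in $p$ passes is $\Theta(1+\bar k\log^{(p)}\kappa/k)$, for $k\ge2\bar k\ge400$, $m\ge34k$, and memory between $\mathrm{poly}(m)$ and $2^{k/\log^2\kappa}$ bits (Corollary 1). In this range a single pass needs rank $\Theta(\bar k\log\kappa)$ to come within a constant factor of the noise level, so cleaner data requires a larger basis.
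4. Given the noise level and a bound on the number of outliers, and with $k\ge4\bar k$, a coin-tossing filter gives a single-pass guarantee in the presence of outliers (Theorem 5).

The lower bounds apply to all algorithms, not only to those in the framework.

## 2 A Multi-Pass Framework for IPCA

In the framework of [14], a *filter* modifies each incoming column and a *reweighter* modifies the singular values of the sketch $B\in\mathbb R^{m\times k}$. Our filters only scale the column, and our reweighter is that of Frequent Directions [12,17],
$$g_{\rm eva}(s)=\sqrt{s_{1:k}^2-s_{k+1}^2}.$$
We add two scalars to the state, a *floor* $\delta$ and a *total weight* $W$. The framework has a parameter $\tau\ge0$.

1. Set $B=0$, $\delta=\tau^2$ and $W=k+1$.
2. For each column $a$:
   - (a) The filter chooses a weight $c\ge0$ and sets $w=\sqrt c\,a$.
   - (b) Compute the left singular vectors $\tilde U$ and singular values $s$ of $[B\ \ w]$. Set $B=\tilde U_{:,1:k}\operatorname{diag}(g_{\rm eva}(s))$, add $s_{k+1}^2$ to $\delta$, and add $c$ to $W$.
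3. At the end of the pass, stop if $\delta\le\tau^2$ or if no passes remain. Otherwise let $x=W/(k+1)$, divide $B$ by $\sqrt x$, divide $\delta$ and $W$ by $x$, and return to step 2.

The output $U$ is the column space of $B$ at the end of the pass that finished with the smallest floor.

One pass with $c=1$ is Frequent Directions. Step 3 applies the decay reweighter of Levy and Lindenbaum [16] once per pass, with a factor chosen from the data. Multi-pass incremental methods for the dominant singular subspace were studied by Baker et al. [2].

We analyze the state through the matrix $M=BB^T+\delta I$. Adding the accumulated shrinkage back in this way, so that the sketch grows monotonically, is a known device [10]. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $M$, and note that $\mu_i=\delta$ for $i>k$. For $X\succeq0$ define
$$\Psi_X(M)=\sum_{i=1}^{k+1}\mu_i-\operatorname{tr}(XM),\qquad \Phi(M)=\frac1{k+1}\sum_{i=1}^{k+1}\ln\mu_i .$$
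The function $\Phi$ measures the product of the longest axes of an ellipsoid, a quantity that Nikolov [20] used for the largest-simplex problem. If $P$ is an orthogonal projector of rank $j\le k$, then
$$\Psi_P(M)=\|(I-P)B\|_F^2+(k+1-j)\delta. \tag{1}$$

**Lemma 1.** *A step with weight $c$ turns $M$ into a matrix $M'\succeq M+caa^T$, and*
$$\Psi_X(M')-\Psi_X(M)\le c\,a^T(I-X)a \tag{2}$$
*for every $X\succeq0$. If $\delta>0$, then*
$$(k+1)\left(\Phi(M')-\Phi(M)\right)=\ln(1+c\,a^TM^{-1}a). \tag{3}$$

*Proof.* The eigenvalues of $M+caa^T$ are $s_i^2+\delta$ for $i\le k+1$, followed by $m-k-1$ copies of $\delta$. The matrix $M'$ has the same eigenvectors and the same first $k+1$ eigenvalues, and the others are raised to $s_{k+1}^2+\delta$. This proves the first claim. It also shows that the sum of the first $k+1$ eigenvalues grows by exactly $c\|a\|^2$. Since $\operatorname{tr}(XM)$ grows by at least $c\,a^TXa$, we get (2). The last $m-k-1$ eigenvalues of $M$ and $M+caa^T$ agree, so the left side of (3) equals $\ln\det(M+caa^T)-\ln\det M$, which is the right side. ∎

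## 3 The Worst-Column Metric and Impossibility Results

Frequent Directions bounds the *sum* of the squared residuals by $1+\bar k/h$ times the optimal sum in dimension $\bar k$ [12]. It gives no such bound for the largest residual, and neither does exact PCA. For an integer $R$, take $R^2+1$ copies of each of $e_1,\dots,e_k$, followed by $Re_{k+1}$. Then $d_1\le1$, but both methods miss the last column by $R$.

For offline computation, Varadarajan et al. [21] round a semidefinite relaxation to a subspace of dimension exactly $\bar k$ with error $O(\sqrt{\log n})d_{\bar k}$. Keeping $k$ eigenvectors of the same relaxation easily gives $E^2\le(1+\bar k/h)d_{\bar k}^2$. Iwen and Krahmer [15] use repeated least-squares fits and dimension $O(\bar k\log n)$. The greedy reduced-basis method spends one pass per basis vector, and at equal dimensions it can lose an exponential factor [5].

The closest streaming result is due to Esfandiari et al. [11], who build on Woodruff and Yasuda [22]. In one pass they select $O(\bar k\log^2(n\kappa'))$ columns that determine $E(A,V)$ for all $\bar k$-dimensional $V$ up to a factor $O(\sqrt{\bar k}\log(n\kappa'))$, where $\kappa'$ is an online condition number. Their lower bound concerns such summaries, and those of Agarwal and Sharathkumar [1] concern one-pass problems without extra dimensions. For enclosing ellipsoids, a logarithmic loss in the aspect ratio is known to be necessary for monotone algorithms [19], and the multi-pass method of [23] stores full $m$-by-$m$ matrices. We know of no lower bound for $E(A,U)$ that allows both extra dimensions and several passes.

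A *$(p,S)$-algorithm* reads the columns $p$ times in a fixed order and keeps $S\ge1$ bits between columns. It has unlimited computing power, and it has free access to a random string and to its position in the stream. From its final state it produces a subspace $U$ of dimension at most $k$. It *achieves error $\alpha$* on a class if $E(A,U)\le\alpha$ with probability at least $2/3$ for each $A$ in the class. An algorithm that guarantees $E\le\alpha d_{\bar k}$ achieves error $\alpha$ on $\mathcal A(\bar k,\kappa)$, so the bounds below apply to it as well.

### 3.1 The Frequent Directions Ratio Cannot Be Improved

**Theorem 1.** *Let $0<\epsilon<1$ and $\kappa^2\ge1+\bar k/h$. If a $(p,S)$-algorithm achieves error $\alpha$ on $\mathcal A(\bar k,\kappa)$ with $\alpha^2\le1+(1-\epsilon)\bar k/h$, then*
$$pS=\Omega\!\left(\frac{\exp\left(\epsilon^2\min(\bar k,h)/128\right)}{\left(k\log(2k/\epsilon)\right)^3}\right).$$

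In the proof the columns fill a sphere in $\mathbb R^{k+1}$, except for a region of tiny measure. A successful algorithm must find that region.

*Proof.* We use the following theorem of Bar-Yossef et al. [3]. Suppose that $T$ players hold subsets of $[N]$ that are either pairwise disjoint, or have one common element and are otherwise disjoint. Any randomized blackboard protocol that distinguishes the two cases with probability $2/3$ writes $\Omega(N/T^2)$ bits.

We work in the first $k+1$ coordinates. Put
$$\gamma=\bar k/h,\qquad \sigma^2=1+(1-\epsilon/2)\gamma,\qquad \xi=\frac{\epsilon\gamma}{4(1+\gamma)}=\frac{\epsilon\bar k}{4(k+1)}.$$
Let $Z$ be a $\xi$-net of the unit sphere with $|Z|\le(3/\xi)^{k+1}$. The *hole* of a $\bar k$-dimensional subspace $V$ is the set of $z\in Z$ with $\operatorname{dist}(\sigma z,V)>1$.

Fix $z$ and choose $V$ uniformly at random, with projector $P$. Then $z$ is in the hole exactly when $\|Pz\|^2/\|(I-P)z\|^2<(1-\epsilon/2)\gamma$. This ratio is distributed as a ratio of independent $\chi^2$ variables with $\bar k$ and $h$ degrees of freedom. The inequality requires that the first be below $(1-\epsilon/4)\bar k$ or that the second exceed $(1+\epsilon/4)h$. A $\chi^2_j$ variable deviates from its mean by $tj$ in a given direction with probability at most $e^{-jt^2/8}$, for $0<t<1$. Hence $z$ is in the hole with probability at most
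$$\eta=2\exp\left(-\epsilon^2\min(\bar k,h)/128\right).$$

Let $N=\lfloor1/(2\eta)\rfloor$ and $T=\lceil\log|Z|\rceil+1=O(k\log(2k/\epsilon))$. If $N=0$ the theorem is trivial. Otherwise draw $V_1,\dots,V_N$ independently. A given $z$ lies in $T$ or more of their holes with probability at most $(N\eta)^T<1/|Z|$. We can therefore fix the subspaces so that every $z\in Z$ lies in fewer than $T$ holes.

A player with the set $X\subseteq[N]$ contributes the column $\sigma z$ for each $z\in Z$ that lies in no hole with index in $X$. For each other $z$ the player contributes a zero column. The $T$ players run the algorithm on the concatenation of their streams, writing $pTS$ bits.

They then choose a unit vector of $\mathbb R^{k+1}$ orthogonal to $U$, and a point $z\in Z$ within $\xi$ of it. For each hole that contains $z$, the first two players announce whether they hold its index. The protocol reports an intersection if both hold the same index. On disjoint sets it never errs.

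Suppose that the sets share an element $u$. All columns are within distance 1 of $V_u$ and have norm at most $\sigma\le\kappa$. So $E(A,U)\le\alpha$ with probability at least $2/3$. On the other hand,
$$\operatorname{dist}(\sigma z,U)^2\ge\sigma^2(1-\xi)^2>\sigma^2-2\xi(1+\gamma)=1+(1-\epsilon)\gamma\ge\alpha^2 .$$
When the algorithm succeeds, $\sigma z$ is therefore in no player's stream. Each of the $T$ players then holds the index of a hole that contains $z$. There are fewer than $T$ such holes, so two players hold the same index, and this index must be $u$. The protocol finds it.

We conclude that $pTS+2T=\Omega(N/T^2)$, which gives the claim. ∎

When $\epsilon$ is fixed and both $\bar k$ and $h$ are proportional to $k$, the hard streams have length $2^{O(k)}$ and $pS=2^{\Omega(k)}$.

### 3.2 Few Passes Require a Larger Rank

**Theorem 2.** *Let $200\le\bar k\le k$, $m\ge34k$, $\kappa\ge2$, and $k\le S\le2^{k/\log^2\kappa}$. If a $(p,S)$-algorithm achieves error $\alpha$ on $\mathcal A(\bar k,\kappa)$, then*
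$$\alpha^2=\Omega\!\left(1+\frac{\bar k\log^{(p)}\kappa}{k}\right),$$
*with an absolute constant that does not depend on $p$.*

The hard stream has rounds of doubling scale. Each round contains many smaller instances in nearly orthogonal positions. After a round ends, the signal subspace tilts away from one of these instances, chosen at random. The algorithm learns which instance matters only after it has gone by, so each level of nesting costs one pass. Hiding a point among nearly orthogonal points is an idea from [1,11,22]. The information argument is a form of tree pointer jumping [8,13], and we prove the version that we need.

**Lemma 2.** *Let $\rho$ and $r$ be positive integers. There are $\lfloor e^r\rfloor$ matrices of size $\rho r$-by-$r$ with orthonormal columns such that $\|F^TF'\|_2\le8/\sqrt\rho$ for any two of them.*

*Proof.* Choose the matrices independently and uniformly. For fixed unit vectors $y$ and $y'$, the spherical cap bound gives $\Pr[|\langle Fy,F'y'\rangle|>4/\sqrt\rho]\le2e^{-8r}$. The norm $\|F^TF'\|_2$ is at most twice the maximum of this inner product over a $1/4$-net of at most $9^r$ points. The total failure probability is at most $e^{2r}81^re^{-8r}<1$. ∎

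**Parameters.** The identity matrix is in $\mathcal A(\bar k,\kappa)$, and on it every $U$ has $E^2\ge1-k/m$. Hence $\alpha^2\ge1/2$. Put $\beta=\bar k/(256k)$ and $D=\kappa_0=4\alpha+2$. For $i\ge1$ define
$$\rho_i=\lceil4^{i+5}\kappa_{i-1}^2\rceil,\qquad L_i=\lceil2^i\rho_i/\beta\rceil,\qquad \kappa_i=2^{L_i+i+1}\kappa_{i-1}.$$
Since $L_1=O(\alpha^2k/\bar k)$, it suffices to prove that $\log^{(p)}\kappa\le8L_1$. Assume the contrary.

We have $2^{i+1}\kappa_{i-1}\le L_i$, so $L_i\le\log\kappa_i\le2L_i$. We also have $L_i\ge2^{3i+14}/\beta$, so
$$L_{i+1}\le2^{3i+15}\kappa_i^2/\beta\le2L_i\,2^{4L_i},$$
and thus $\log(8L_{i+1})\le8L_i$. It follows that $\log^{(p)}\kappa_p\le8L_1$, and our assumption gives $\kappa_p<\kappa$. In particular $p\le L_p\le\log\kappa$. Since $L_{i+1}\ge\kappa_i^2\ge L_i^2$, the product $\Lambda=L_1\cdots L_p$ satisfies
$$\Lambda\le L_p^2\le\log^2\kappa\le k/\log S.$$

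Set
$$N=S^{10},\quad r=\lceil32k/\Lambda\rceil,\quad K=r\Lambda,\quad m_0=r,\quad m_i=(\rho_i+L_i)m_{i-1}.$$
Then $32k\le K\le33k$, and
$$m_p=K\prod_{i=1}^p(1+\rho_i/L_i)\le K(1+2\beta)\le K+\bar k/2\le m. \tag{4}$$
For $1\le i\le p$ we have $m_{i-1}\ge r\ge32\log S\ge\ln(L_iN)$. Lemma 2 therefore supplies, for each level $i$, matrices $F_{j,u}$ of size $\rho_im_{i-1}$-by-$m_{i-1}$, indexed by $(j,u)\in[L_i]\times[N]$. We fix these matrices.

**The random instance.** An instance of height $i$ consists of *candidate* vectors in $\mathbb R^{m_i}$, one bit for each candidate, and a linear map $\phi$ that is used only in the analysis.

At height 0 the candidates are $De_1,\dots,De_r$. Their bits are independent and equal to 1 with probability $4/K$. The map $\phi$ is the identity.

An instance of height $i\ge1$ is built from independent instances of height $i-1$, its *children*, indexed by $(j,u)\in[L_i]\times[N]$. We call $j$ the *round* of the child. The instance also has independent uniform *pointers* $u_1,\dots,u_{L_i}\in[N]$. Write vectors of $\mathbb R^{m_i}$ as $(x;z_1,\dots,z_{L_i})$ with $x\in\mathbb R^{\rho_im_{i-1}}$ and $z_l\in\mathbb R^{m_{i-1}}$, and let $G_l=2^{-i-l}F_{l,u_l}^T$. A candidate $y$ of child $(j,u)$ keeps its bit and becomes
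$$a=(x;\,-G_1x,\dots,-G_{j-1}x,\,0,\dots,0),\qquad x=2^{i+j}F_{j,u}\,y. \tag{5}$$
Only the pointers of rounds before $j$ occur in (5). Define
$$\psi(x;z_1,\dots,z_{L_i})=(z_l+G_lx)_{l\le L_i},\qquad \phi=\operatorname{diag}(\phi_1,\dots,\phi_{L_i})\,\psi,$$
where $\phi_l$ is the map of child $(l,u_l)$.

A candidate of the height-$p$ instance is specified by a *slot* $\nu=(j_p,\dots,j_1,j_0)$ and a path in $[N]^p$. The slot lists its rounds, followed by its index $j_0\in[r]$ at height 0. There are $K$ slots, and they index the rows of $\phi$. In each slot exactly one candidate has a path that agrees with the pointers at every level. We call it *special*, and we denote it by $a_\nu$ and its bit by $b_\nu$.

The stream lists the slots in lexicographic order, and the candidates within a slot in a fixed order of their paths. Candidates with bit 0 are replaced by zero columns. All columns are padded with zeros to length $m$.

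**Lemma 3.** *All candidates have norm at most $\kappa_p$, and $I\preceq\phi\phi^T\preceq4I$. Special candidates satisfy $\|\phi a_\nu-De_\nu\|\le1$, and all other candidates satisfy $\|\phi a\|\le1$.*

*Proof.* At height $i$ we have $\sum_l\|G_l\|_2^2\le4^{-i}$. By induction, the vector (5) has norm at most $2\cdot2^{i+j}\kappa_{i-1}\le\kappa_i$. Also $I\preceq\psi\psi^T\preceq(1+4^{-i})I$. Since $\prod_i(1+4^{-i})\le4$, the bound on $\phi\phi^T$ holds at every height.

Block $l$ of $\psi a$ is zero for $l<j$, and it equals $2^{j-l}F_{l,u_l}^TF_{j,u}y$ for $l\ge j$. If $(l,u_l)=(j,u)$, this block is $y$. Otherwise its norm is at most $2^{j-l}\cdot8\kappa_{i-1}/\sqrt{\rho_i}\le2^{j-l}2^{-i-2}$. The blocks of the second kind thus contribute a vector of norm at most $2^{-i}$ to $\phi a$.

Up to this error, $\phi a$ is zero if $u\ne u_j$, and it is $\phi_jy$ placed in block $j$ if $u=u_j$. The errors of all the levels sum to less than 1. ∎

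Let $C_\nu$ be the event that $\operatorname{dist}(a_\nu,U)\le\alpha$. It is defined whether or not $a_\nu$ appears in the stream.

**Lemma 4.** *For every slot $\nu$, we have $\Pr[b_\nu=1\text{ and }C_\nu]\le(4/K)\Pr[C_\nu]+S^{-5/2}$.*

*Proof.* Fix $\nu=(j_p,\dots,j_0)$. The instances reached from the root through the rounds $j_p,\dots,j_1$ form an $N$-ary tree of height $p$. Label each node of height $i\ge1$ by its pointer for round $j_i$, and label each leaf by its bit number $j_0$. Condition on all other random choices, including the algorithm's random string. The labels remain independent. Give the labels at height $i$ to player $i$, for $0\le i\le p$.

By (5), columns in slots before $\nu$ depend on no label, and columns in slot $\nu$ depend only on the leaf labels. A later slot that differs from $\nu$ only in its last entry depends on no label. A later slot whose first difference from $\nu$ is in the round of height $i$ depends only on the labels at height $i$. The stream therefore splits into $p+1$ consecutive segments, known to players $0,1,\dots,p$ in this order.

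In each pass, the players run the algorithm in turn and write its state on a blackboard. Let $v_0$ be the root, and let $v_t$ be the child named by the label of $v_{t-1}$. During pass $t$, player $p-t+1$ also writes the label of $v_{t-1}$, which it holds. Let $\Pi_t$ be the board after pass $t$. Let $\Pi'_t$ be the board just before the turn of player $p-t+1$ in that pass. Since $p\le k\le S$, the board never holds more than $p(p+1)S+p\lceil\log N\rceil\le2S^3$ bits.

The protocol is deterministic and its inputs are independent. Hence, given any prefix of the board, the players' inputs are still independent, and the conditional law of a player's input changes only when that player writes.

Let $Z_v$ be the labels in the subtree of $v$, including the label of $v$. Let $\operatorname{tv}(v,\Pi)$ be the total variation distance between the law of $Z_v$ given $\Pi$ and its prior law. Put $\Delta_t=\mathbb E\operatorname{tv}(v_t,\Pi_t)$, so $\Delta_0=0$.

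The subtrees of the children of $v_{t-1}$ belong to players $0,\dots,p-t$, who do not write between $\Pi'_t$ and $\Pi_t$. So $\operatorname{tv}(v_t,\Pi_t)=\operatorname{tv}(v_t,\Pi'_t)$. Player $p-t+1$ does not write between $\Pi_{t-1}$ and $\Pi'_t$. So, given $\Pi'_t$, the label of $v_{t-1}$ is within distance $\operatorname{tv}(v_{t-1},\Pi_{t-1})$ of uniform. Therefore
$$\Delta_t\le\Delta_{t-1}+\mathbb E\,\frac1N\sum_{v\text{ child of }v_{t-1}}\operatorname{tv}(v,\Pi'_t).$$

The variables $Z_v$ at one height are independent, so their mutual informations with $\Pi'_t$ sum to at most the entropy of $\Pi'_t$. By Pinsker's inequality and the Cauchy–Schwarz inequality, the last term above is at most $\sqrt{2S^3/(2N)}=S^{-7/2}$. Hence $\Delta_p\le S^{-5/2}$.

The board $\Pi_p$ determines $U$ and the path to $v_p$. It thus determines $a_\nu$ and $C_\nu$. Finally, $b_\nu$ is the label of $v_p$, so $\Pr[b_\nu=1\mid\Pi_p]\le4/K+\operatorname{tv}(v_p,\Pi_p)$. Multiply by the indicator of $C_\nu$, take expectations, and average over the conditioning. ∎

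*Proof of Theorem 2.* The number $J$ of slots with $b_\nu=1$ is binomial with mean 4. So $1\le J\le100$ with probability at least $1-e^{-4}-0.04>0.9$. In that case, by (4), the subspace
$$V=\phi^{-1}\left(\operatorname{span}\{e_\nu:b_\nu=1\}\right)$$
has dimension $m_p-K+J\le\bar k$. The pseudoinverse of $\phi$ has norm at most 1, so by Lemma 3 every column of the stream is within distance 1 of $V$. The stream is then in $\mathcal A(\bar k,\kappa)$. With probability more than $0.6$, therefore, some slot satisfies both $b_\nu=1$ and $C_\nu$.

If $C_\nu$ holds, Lemma 3 gives $\operatorname{dist}(De_\nu,\phi U)\le2\alpha+1=D/2$, where $\phi$ ignores the padded coordinates. The projection of $e_\nu$ on $\phi U$ then has squared norm at least $3/4$. Since $\dim\phi U\le k$, at most $4k/3$ of the events $C_\nu$ can hold together. Lemma 4 now gives
$$\sum_\nu\Pr[b_\nu=1\text{ and }C_\nu]\le\frac4K\cdot\frac{4k}3+KS^{-5/2}\le\frac16+33S^{-3/2}<0.6,$$
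a contradiction. ∎

## 4 New Algorithms

Our main algorithm, *Covering Directions*, uses a threshold filter. Fix $0<\epsilon\le1$ and let $\theta=1+\epsilon$. For a column $a$, let $q$ be the least nonnegative number with $aa^T\preceq qM$, or $\infty$ if there is none. When $\delta>0$ this is $a^TM^{-1}a$. The filter is
$$f_{\rm cover}(B,\delta,a)=\sqrt c\,a,\qquad c=\begin{cases}0&q\le\theta\\1-1/q&q>\theta.\end{cases}$$
We call a step with $c>0$ an *update*. Like Brand's filter [6] and the JIT-PCA heuristic [14], this filter avoids expensive work on columns that are already explained. The weight $1-1/q$ is the one with which Makarychev et al. [18] enlarge a full-dimensional ellipsoid, and the comparison $1-1/q\le\ln q$ below also comes from their analysis.

An update gives $M'\succeq M+caa^T\succeq aa^T$, and $M$ only grows during a pass. At the end of a pass, therefore, $a_ta_t^T\preceq\theta M$ for all $t$. Restricting this inequality to the orthogonal complement of the columns of $B$ gives
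$$E(A,\operatorname{span}B)^2\le\theta\delta. \tag{6}$$

**Theorem 3.** *(i) With $\tau=0$, for every matrix $A$, Covering Directions needs at most $\log^*n+O(1/\epsilon)$ passes to return a subspace with*
$$E(A,U)^2\le(1+\epsilon)^2\,\frac{k+1}{k+1-\bar k}\,d_{\bar k}(A)^2\qquad\text{for all }\bar k\le k.$$
*(ii) Let $\tau=1$, and let the columns have norm at most $\kappa$, where $\kappa\ge2$. Then the same bound, with $\max(1,d_{\bar k}^2)$ in place of $d_{\bar k}^2$, holds after at most $\log^*\kappa+O(1/\epsilon)$ passes. Pass $p$ makes at most $18(k+1)\log^{(p)}\kappa/\epsilon$ updates.*

The proof rests on an invariant. Let $X\succeq0$ and $b\ge\tau^2$ satisfy $a_t^T(I-X)a_t\le b$ for all $t$. Then, at all times,
$$\Psi_X(M)\le Wb. \tag{7}$$
Indeed, (7) holds initially, each step preserves it by (2), and the decay divides both sides by the same number.

Let $M_i$, $\delta_i$ and $x_i=W/(k+1)\ge1$ be the values at the end of pass $i$, before the decay. The next lemma applies (7) with an $X$ built from the algorithm's own earlier state. The truncation to rank $k$ leaves no error term in the result.

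**Lemma 5.** *If the algorithm completes pass $t$ and $1\le s<t$, then*
$$\sum_{i=s+1}^t(x_i-1-\ln x_i)\le\ln(\theta x_s). \tag{8}$$
*In the setting of Theorem 3(ii), this also holds for $s=0$ with $x_0=\kappa^2$.*

*Proof.* For $s\ge1$ we have $\delta_s>\tau^2$, because the algorithm did not stop. For $s=0$ put $M_0=\kappa^2I$ and $\delta_0=\kappa^2$, so that the first pass starts from $M_0/x_0$. In both cases every column satisfies $a^TM_s^{-1}a\le\theta$, and the floor is positive in all passes after $s$.

Pass $i>s$ starts from $M_{i-1}/x_{i-1}$, and its weights sum to $(k+1)(x_i-1)$. In an update, $\ln(1+cq)=\ln q\ge c$. So (3) gives
$$x_i-1\le\Phi(M_i)-\Phi(M_{i-1})+\ln x_{i-1}. \tag{9}$$

Apply (7) with $X=I-\delta_sM_s^{-1}$ and $b=\theta\delta_s$. The eigenvalues of $X$, in decreasing order, are $1-\delta_s/\mu_j(M_s)$, and they vanish for $j>k$. Von Neumann's trace inequality gives
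$$\delta_s\sum_{j=1}^{k+1}\frac{\mu_j(M_t)}{\mu_j(M_s)}\le\Psi_X(M_t)\le(k+1)\,x_t\,\theta\delta_s .$$
By the inequality of the arithmetic and geometric means, $\Phi(M_t)-\Phi(M_s)\le\ln(\theta x_t)$. Summing (9) over $s<i\le t$ and substituting this bound yields (8). ∎

*Proof of Theorem 3.* If the algorithm stops because $\delta\le\tau^2$, the error bounds follow from (6). In general, apply (7) to the projector on an optimal $\bar k$-dimensional subspace. With (1) this gives
$$\delta_i\le x_i\,\frac{k+1}{h}\,\max(\tau^2,d_{\bar k}^2).$$
By (6), it remains to find a pass with $x_i\le1+\epsilon$.

Since $x-1-\ln x\ge x/2-\ln2$, Lemma 5 gives $x_{i+1}\le2\ln(4x_i)$. So if $x_i\le9y$ with $y\ge1$, then $x_{i+1}\le9\max(1,\log y)$. In case (i) all weights are at most 1, so $x_1\le9n$. In case (ii), $x_1\le2\ln(4\kappa^2)\le9\log\kappa$. By induction,
$$x_p\le9\log^{(p-1)}n\ \text{ in case (i)},\qquad x_p\le9\log^{(p)}\kappa\ \text{ in case (ii)}. \tag{10}$$
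Thus $x_p\le9$ after $\log^*n+1$ or $\log^*\kappa$ passes, respectively.

Suppose now that $x_s\le1+u$ with $\epsilon\le u\le8$, and that $x_i>1+u/2$ for all $s<i\le t$. Since $v-\ln(1+v)\ge v^2/(2+2v)$ for $v\ge0$, each term on the left of (8) is at least $u^2/40$. The right side is at most $2u$, so $t-s\le80/u$. The bound $u$ is therefore halved within $1+80/u$ passes. Summing over $u=8,4,2,\dots$ shows that $O(1/\epsilon)$ further passes suffice.

Every update has weight at least $\epsilon/2$, so the bound on the number of updates follows from (10). ∎

Taking $\epsilon$ in Theorem 3 to be a small multiple of $\bar k/k$ brings the coefficient of $\bar k/h$ arbitrarily close to 1. This is the value below which Theorem 1 applies.

To match Theorem 2 when $k$ is much larger than $\bar k$, we change the last pass. The analysis uses a determinant count of the kind found in [4,11].

**Lemma 6.** *Consider a pass that starts from a state $M_0\succeq2I$ and gives each column either its weight under $f_{\rm cover}$ or weight 0. Let $\Gamma\ge1$, and let $\mathcal I$ be a set of columns that lie within distance 1 of a $\bar k$-dimensional subspace $V$ and satisfy $a^TM_0^{-1}a\le\Gamma$. Then the total weight $\omega$ of the columns in $\mathcal I$ is at most $4\bar k(1+\ln\Gamma)$.*

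*Proof.* Let $H$ be $M_0$ plus the sum of $caa^T$ over the columns of $\mathcal I$ read so far. By Lemma 1, $H\preceq M$ at all times. So each term raises $\ln\det H$ by at least $\ln(1+cq)\ge c$. Hence $\omega\le\ln\det(I+Y)$, where
$$Y=\sum_{\mathcal I}c\,M_0^{-1/2}aa^TM_0^{-1/2}.$$
The trace of $Y$ is at most $\omega\Gamma$. Each vector $M_0^{-1/2}a$ is within $1/\sqrt2$ of $M_0^{-1/2}V$, so the eigenvalues of $Y$ after the first $\bar k$ sum to at most $\omega/2$. Thus
$$\omega\le\bar k\ln(1+\omega\Gamma/\bar k)+\omega/2.$$
For $y=\omega/\bar k$ this gives $y\le2\ln\Gamma+2\ln(1+y)\le2\ln\Gamma+2+y/2$. ∎

**Theorem 4.** *Let $\kappa\ge2$, and let either $k\ge2\bar k$ or $p=1$. There is a deterministic $p$-pass algorithm that stores $O(mk)$ reals and, for every $A\in\mathcal A(\bar k,\kappa)$, returns a subspace of dimension at most $k$ with*
$$E(A,U)^2\le4+44\,\frac{\bar k\log^{(p)}\kappa}{k+1-\bar k}.$$

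*Proof.* We use $\theta=2$. Let $P$ project on a $\bar k$-dimensional subspace within distance 1 of all columns. If $p=1$, start the only pass from $M_0=2I$, and put $\Gamma=\kappa^2$.

If $p\ge2$, first run $p-1$ passes with $\tau=1$ and with rank $2\bar k-1$ in place of $k$. If some pass ends with $\delta\le1$, we are done by (6). Otherwise let $B$, $\delta$ and $x$ be the final values. By (1) and (7),
$$\|(I-P)B\|_F^2+\bar k\delta\le2\bar kx,$$
so $\delta\le2x$. Start the last pass, with rank $k$, from $M_0=BB^T/x+2I$. Every column satisfies $aa^T\preceq2(BB^T+\delta I)\preceq2xM_0$. By (10), we may take $\Gamma=18\log^{(p-1)}\kappa$.

In both cases $\Psi_P(M_0)\le2\bar k+2h$ and $\ln\Gamma\le4\log^{(p)}\kappa$. By (1), (2) and Lemma 6, the floor at the end of the last pass satisfies
$$h\delta\le2\bar k+2h+4\bar k(1+\ln\Gamma)\le2h+22\,\bar k\log^{(p)}\kappa .$$
Return the span of the final $B$ and apply (6). ∎

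Outliers can be handled by coin tosses, a mechanism that the BIPCA and JIT-PCA heuristics of [14] also use. Given a bound $z\ge1$ on their number, we make one pass from $M_0=2I$ with $\theta=2$. When $q>2$, we perform the update with probability $\pi=\min(1,k/(40z))$, and otherwise we skip the column.

**Theorem 5.** *Let $\kappa\ge2$ and $k\ge4\bar k$. Let $A$ be a fixed matrix that belongs to $\mathcal A(\bar k,\kappa)$ after the removal of at most $z$ arbitrary columns. With probability at least $0.8$, all but $z\left(1+O(\bar k\log\kappa/k)\right)$ of its columns satisfy*
$$\operatorname{dist}(a_t,U)^2\le4+40\,\bar k\log\kappa/k.$$

*Proof.* Apply Lemma 6 to the inliers, with $\Gamma=\kappa^2$. Their total weight is $\omega\le10\bar k\log\kappa$, so they cause at most $20\bar k\log\kappa$ updates.

If $\pi=1$, no toss fails. Otherwise, since each toss is independent of the past, the expected number of tosses on inliers is at most $20\bar k\log\kappa/\pi=800z\bar k\log\kappa/k$. The expected number of updates by outliers is at most $\pi z\le k/40$. By Markov's inequality, with probability at least $0.8$ only $O(z\bar k\log\kappa/k)$ inliers have a failed toss and at most $k/4$ outliers cause updates.

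Let $P$ project on the sum of the inliers' subspace and the span of these outliers. Its rank $j$ is at most $k/2$. Inequality (2) holds for every $X$ in every run, so together with (1) it gives $(k+1-j)\delta\le2(k+1-j)+\omega$. Hence $\delta\le2+20\bar k\log\kappa/k$. Every column without a failed toss satisfies $aa^T\preceq2M$ at the end of the pass, so its squared residual is at most $2\delta$. ∎

## 5 Efficient and Finite-Precision Implementations

Halpern and Toledo [14] observed that the Householder update of Chahlaoui et al. [7] can be combined with shrinkage. The same approach applies here. Store $BB^T=QGQ^T$, where $Q$ has $k$ orthonormal columns and $G$ is $k$-by-$k$. For a column $a$, compute $y=Q^Ta$ and $r=a-Qy$. Then
$$q=y^T(G+\delta I)^{-1}y+\|r\|^2/\delta,$$
understood as a limit when $\delta=0$. If $c=0$, nothing changes. If $r=0$, we only add $cyy^T$ to $G$.

Otherwise, we append $r/\|r\|$ to $Q$ and form the enlarged matrix $G$ of order $k+1$. We subtract its smallest eigenvalue from its diagonal and add that eigenvalue to $\delta$. One Householder reflection, applied to $G$ and $Q$, moves the corresponding eigenvector to the last coordinate, which we drop. If a dense eigenvalue problem of order $k+1$ is counted as $O(k^3)$ operations, each column costs $O(mk+k^3)$.

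The lower bounds count bits, whereas these algorithms store reals. On $\mathcal A(\bar k,\kappa)$ the algorithms of Theorems 3(ii) and 4 can also be run with polynomially many bits. Fix $0<\xi\le1$, round each entry toward zero to a multiple of $\xi/\sqrt m$, and divide by $1+\xi$. The resulting matrix is still in $\mathcal A(\bar k,\kappa)$, and error $\alpha$ on it gives error at most $(1+\xi)\alpha+\xi$ on $A$.

The state is determined by the list of rounded columns that caused updates, together with their pass numbers. By Theorem 3(ii) and Lemma 6, each pass adds $O(k\log\kappa/\epsilon)$ columns to this list. Storing the list instead of the state gives a $(p,S)$-algorithm with
$$S=O\!\left(\epsilon^{-1}p\,km\,\log\kappa\,\log(pm\kappa/\xi)\right),$$
independently of $n$. Thus Theorems 1 and 3(ii) locate the threshold $1+\bar k/h$ within one model of computation, and Theorems 2 and 4 combine as follows.

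**Corollary 1.** *There is an absolute constant $C$ with the following property. Let $k\ge2\bar k\ge400$, $m\ge34k$, $\kappa\ge2$, and $m^C\le S\le2^{k/\log^2\kappa}$. For every $p\ge1$, the optimal squared error of a $(p,S)$-algorithm on $\mathcal A(\bar k,\kappa)$ is*
$$\Theta\!\left(1+\frac{\bar k\log^{(p)}\kappa}{k}\right).$$

*Proof.* The lower bound is Theorem 2. For the upper bound, use Theorem 4 with $\min(p,\log^*\kappa)$ passes and $\xi=1$. We have $h>k/2$, and the hypotheses imply $\log\kappa\le k<m$. The list of updates therefore fits in $m^C$ bits. ∎

In this range, when $k=O(\bar k)$, constant error takes $\log^*\kappa\pm O(1)$ passes. For $k<2\bar k$, Theorems 1 and 3 still apply, but our bounds for a fixed number of passes do not match when $k-\bar k$ is much smaller than $\bar k$. We leave that case open.
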